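# Linear-Size Bearing Spanners of Multi-Agent Formations: A Sharp Threshold at Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bearings of a formation must be checked in order to certify all of them. Given a target of $n$ agents and a tolerance $\epsilon$, we seek a graph such that every formation with inter-neighbor bearing errors at most $\epsilon$ has errors at most $\kappa\epsilon$ between *all* pairs of agents. We show that for every $\kappa>5$, every target in $\mathbb R^d$, and every $\epsilon$ below a constant depending only on $\kappa$, there is such a graph with at most $Cn$ edges. The graph depends on the target and on $\epsilon$, but $C$ depends only on $d$ and $\kappa$. The guarantee is global and requires no general position. The number five is sharp: for $\kappa<5$ and tolerances below a small multiple of $1/n$, a regular polygon requires $\Omega(n\log n)$ edges.

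## I. Introduction

Bearing rigidity theory explains how a few inter-agent directions can fix the shape of a large network. Zhao and Zelazo showed that an infinitesimally bearing rigid framework is determined by its inter-neighbor bearings up to translation and scaling [2]. On this basis they obtained globally convergent linear protocols for formation control and network localization [1]. For generic positions, $2n-3$ edges suffice in every dimension [4].

These uniqueness results concern exact bearings. In practice, the agents can only verify their bearings up to a tolerance, and rigidity then says little about the unchecked pairs. For example, join every agent to the same two base agents, and place two other agents very close together. Exchanging these two reverses their mutual bearing but hardly changes any checked bearing. It is therefore natural to ask whether a linear number of edges can certify all $\binom n2$ bearings, and with what loss of accuracy.

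Existing quantitative measures of rigidity are mainly spectral. They have been used to bound localization errors [3], maintain rigidity [5], and construct rigidity expanders [6]. They control position errors in the mean square, which does not control the bearing between two nearby agents. The closest general tool is row selection by volumetric spanners [7], [8]. Applied to the bearing rigidity matrix in a fixed dimension, it gives $O(n)$ edges and an error amplification of $O(\sqrt n)$, to first order only. Geometric spanners [9] approximate distances rather than bearings. Angle-monotone paths [10] bound bearings by convexity, but at small tolerances they are available only for nearly collinear agents.

In this paper, we show that $O(n)$ edges achieve amplification $5+\eta$, for every target in every fixed dimension and every given tolerance $\epsilon\le c\eta^5$ (Theorem 1). The checked formation need not be close to a scaled copy of the target. We also show that no factor below five is possible with a linear edge bound independent of the tolerance (Theorem 2). The construction borrows the pair decomposition of Callahan and Kosaraju [11] and a form of geometric coreset [12]. The cancellation in (6) is the bearing analogue of the stresses of complete bipartite frameworks found by Bolker and Roth [13].

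*Notations:* The Euclidean norm and the spectral norm are written $\|\cdot\|$. For a unit vector $v$, let $P_v\triangleq I_d-vv^{\mathrm T}$. Let $a\wedge b\triangleq ab^{\mathrm T}-ba^{\mathrm T}$, so that $\|a\wedge b\|=\|a\|\|b\|\sin\angle(a,b)$. For unit vectors, $\|P_v-P_{v'}\|=\|v\wedge v'\|$. Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are undirected, with $\mathcal V=\{1,\dots,n\}$. In the proofs, the constants in $O(\cdot)$ are absolute, and $\gamma>0$ is a parameter smaller than a suitable absolute constant. A quantity is *bounded* if it is at most a function of $d$ and $\gamma$.

## II. Preliminaries to Pair Decompositions

Fix a target configuration $p$ of distinct points $p_1,\dots,p_n\in\mathbb R^d$, where $n,d\ge2$. Write
$$\ell_{ij}\triangleq\|p_j-p_i\|,\qquad g_{ij}\triangleq(p_j-p_i)/\ell_{ij}.$$
For $A\subseteq\mathcal V$, let $r_A$ be the diameter of $\{p_a\}_{a\in A}$.

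**Lemma 1** ([11]). *There is a binary tree of subsets of $\mathcal V$ with root $\mathcal V$ and singleton leaves, in which every non-leaf is the disjoint union of its two children, and there is a list of at most $C(d,\gamma)n$ pairs of disjoint nodes, such that:*

*(a) any two distinct agents lie on opposite sides of a listed pair;*

*(b) every listed pair $\{A,B\}$ satisfies $\max(r_A,r_B)\le\gamma^7\ell_{ab}$ for all $a\in A$, $b\in B$.*

We call the $2n-1$ nodes of the tree *clusters*. In each cluster $A$ with $|A|\ge2$, fix agents $z_A,z_A'$ at distance $r_A$, and define the *axis* $e_A\triangleq g_{z_Az_A'}$. The values $e_A^{\mathrm T}p_a$, $a\in A$, lie in an interval of length $r_A$. Cutting this interval into $\lceil\gamma^{-2}\rceil$ equal parts divides $A$ into *slabs*. We represent each cluster by a few of its agents, called *hubs*.

**Lemma 2.** *Every cluster $A$ with $|A|\geq2$ has a subset $\mathcal H(A)$ of bounded size such that:*

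*(a) for each $x\in A$ there are coefficients $\alpha_a$, $a\in\mathcal H(A)$, with $\sum\alpha_a=1$, $\sum\alpha_ap_a=p_x$, and $\sum|\alpha_a|\le1+\gamma$;*

*(b) $\mathcal H(A)$ contains $z_A$, $z_A'$, and a first and a last agent along $e_A$ in each nonempty slab.*

*Proof.* Choose agents spanning a simplex of maximum volume in the affine hull of $A$. By Cramer's rule, the vector $\beta(x)$ of barycentric coordinates of any $x\in A$ has entries in $[-1,1]$. Add a maximal set of agents whose vectors $\beta$ are more than $\gamma$ apart in the $1$-norm. This set has bounded size. Given $x$, pick a member $a$ with $\|\beta(x)-\beta(a)\|_1\le\gamma$. Giving weight $1$ to $a$ and adding the weights $\beta(x)-\beta(a)$ on the simplex proves (a). Finally, add the agents required by (b). ∎

For a singleton, let $\mathcal H(\{x\})\triangleq\{x\}$.

We next measure how well an agent $j$ can observe motion along the axis of a cluster. For $|A|\ge2$, define
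$$h_A(j)\triangleq\|P_{e_A}(p_j-p_{z_A})\|,\qquad N_A(j)\triangleq\ell_{z_Aj}+r_A,$$
$$\chi_A(j)\triangleq\frac{h_A(j)}{N_A(j)^2},\qquad m_A\triangleq\max_{j\in\mathcal V}\chi_A(j).$$
The following stability property will allow nested clusters to share an observer.

**Lemma 3.** *If $D\subseteq A$ are clusters with $|D|\ge2$, then for every $j$,*
$$|\chi_A(j)-\chi_D(j)|=O\big(m_D\,r_A/N_A(j)\big).$$
*In particular, $m_A=O(m_D)$.*

*Proof.* Every $a\in A$ has $N_D(a)\le2r_A$, and hence $h_D(a)\le4r_A^2m_D$. Applying this to $z_A$ and $z_A'$ gives $\|e_A\wedge e_D\|\le8r_Am_D$. Therefore
$$|h_A(j)-h_D(j)|\le8r_Am_D\ell_{z_Aj}+h_D(z_A)\le8m_Dr_AN_A(j).$$
Divide by $N_A(j)^2$, and use $|N_A(j)-N_D(j)|\le2r_A$ and $\chi_D(j)\le m_D$. ∎

## III. Problem Formulation

This section states the certification problem and then constructs a graph to solve it.

### A. Bearing Spanners

For another configuration $q\in\mathbb R^{dn}$, define the *bearing error* of a pair $i\ne j$ as
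$$\theta_{ij}\triangleq\angle(q_j-q_i,\,p_j-p_i),$$
with $\theta_{ij}=\pi$ if $q_i=q_j$. In formation control, $q$ is the current formation. In localization, $p$ is the true network and $q$ is an estimate.

**Definition 1** (Bearing Spanner). A graph $\mathcal G$ is an *$(\epsilon,\kappa)$-bearing spanner* of $p$ if every $q$ with $\theta_{ij}\le\epsilon$ for all $(i,j)\in\mathcal E$ satisfies $\theta_{ij}\le\kappa\epsilon$ for all $i\ne j$.

**Problem 1** (Linear-Size Certification). For which $\kappa$ does every target have an $(\epsilon,\kappa)$-bearing spanner with at most $Cn$ edges, where $C$ is independent of $n$, of the target, and of the small tolerance $\epsilon$?

The problem does not reduce to its linearization. A part of the target that is straight to within the tolerance can be stretched by an arbitrarily large factor while its bearings remain acceptable.

### B. Graph Design

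Let $0<\epsilon\le\gamma^5$. An agent $y\notin A$ is *far* from a cluster $A$ if $r_A\le\gamma^3\ell_{ay}$ for all $a\in A$. The graph has three kinds of edges.

*1) Pair Edges:* For each pair $\{A,B\}$ in Lemma 1, join every hub of $A$ to every hub of $B$.

*2) Viewer Edges:* These edges limit how far an agent can slide along its cluster. If $|A|\ge2$ and some agent is far from $A$, let the *viewer* $b_A$ maximize $\chi_A$ among the far agents.

For $k\in\mathbb Z$, put $\lambda_k\triangleq(1+\gamma)^k$. Call $A$ a *$k$-root* if it has a viewer with $\chi_A(b_A)\ge\lambda_k$ and no proper ancestor has this property. A $k$-root $A$ *serves* a cluster $D\subseteq A$ if
$$m_{D'}\le\lambda_k/\gamma\quad\text{for every cluster }D'\text{ with }D\subsetneq D'\subseteq A.$$
In that case, join $b_A$ to every hub of $D$.

*3) Beacon Edges:* These edges deal with stretching. Let $U$ be a maximal set of unit vectors with pairwise angles greater than $\gamma\epsilon$. For $|A|\ge2$ and a unit vector $v$, define the *thickness*
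$$\tau_v(A)\triangleq\max_{a,a'\in A}\|P_v(p_a-p_{a'})\|/r_A .$$
Fix $v\in U$. Call $A$ *$v$-aligned* if $|A|\geq2$ and $\tau_v(A)\le\epsilon/\gamma^4$. For such a cluster define
$$\begin{aligned}
S_v(A)&\triangleq\{y:\ \ell_{z_Ay}\ge r_A/\gamma^7,\ \angle(g_{z_Ay},v)\le\gamma\epsilon\},\\
S'_v(A)&\triangleq\{y:\ \ell_{z_Ay}\ge r_A/\gamma^6,\ \angle(g_{z_Ay},v)\le2\gamma\epsilon\}.
\end{aligned}$$

Assign *$v$-beacons* from the root downward, starting with none. A cluster inherits the beacon $c$ of its parent, with one exception. Suppose $A$ is $v$-aligned and some $y\in S_v(A)$ has $v^{\mathrm T}p_y<v^{\mathrm T}p_c$, where the right side is $+\infty$ if there is no beacon yet. Then $A$ is called a *switch*, and its beacon is an agent minimizing $v^{\mathrm T}p_j$ over $j\in S'_v(A)$. Thus the beacon $c$ of any $v$-aligned cluster $A$ satisfies
$$v^{\mathrm T}p_c\le v^{\mathrm T}p_y\quad\text{for all }y\in S_v(A).\tag{1}$$

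For each $v\in U$ and each $v$-aligned cluster $D$, list the switches $A_1\subsetneq A_2\subsetneq\cdots$ that contain $D$, allowing $A_1=D$. Let $c_1,c_2,\dots$ be their beacons. Join the hubs of both children of $D$ to $c_1$ and $c_2$, and join $c_1$ to $c_3$, whenever these beacons exist.

**Lemma 4.** *The graph has at most $C(d,\gamma)n$ edges.*

*Proof.* The pair edges are counted by Lemmas 1 and 2.

For the viewer edges, fix a cluster $D$. For each $k$, at most one $k$-root contains $D$. Suppose $D$ is served by a $k$-root $A\ne D$ and a $k'$-root $A'\ne D$, with $k<k'$. Then $D\subsetneq A'\subseteq A$, so $\lambda_{k'}\le m_{A'}\le\lambda_k/\gamma$. Hence $k'-k$ is bounded. The only other viewer that $D$ can receive is $b_D$.

Finally, if $D$ is $v$-aligned, then $\|P_ve_D\|\le\epsilon/\gamma^4$. Since $U$ is $\gamma\epsilon$-separated, this holds for a bounded number of $v\in U$, independently of $\epsilon$. Each of them contributes a bounded number of edges. ∎

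## IV. Error Analysis

We will show that replacing one endpoint of a pair by the hubs of its cluster costs at most $2\epsilon+O(\gamma\epsilon)$. Two replacements and one pair edge then give the factor $2+2+1$. We first work under an a priori bound, which is removed in the proof of Theorem 1.

**Assumption 1.** The configuration $q$ satisfies $\theta_{ij}\le\epsilon$ on the edges of the graph in Section III-B, and $\theta_{ij}\le6\epsilon$ for all $i\ne j$.

In particular, the points of $q$ are distinct, and corresponding angles of triangles in $p$ and $q$ differ by at most $12\epsilon$. A tilde marks a distance, bearing, diameter, or thickness computed from $q$. We say that $y\notin A$ is *far from $A$ in $q$* if $\tilde r_A\le\gamma^3\tilde\ell_{ay}$ for all $a\in A$. Define
$$M_A(y)\triangleq\max_{a\in\mathcal H(A)}\theta_{ay}.$$

**Lemma 5.** *Under Assumption 1, the following hold for every cluster $A$ with $|A|\ge2$ and every unit vector $v$.*

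*(a) $\tilde r_A\le3\tilde\ell_{z_Az_A'}$.*

*(b) $\tilde\tau_v(A)=O(\tau_v(A)+\epsilon)$ and $\tau_v(A)=O(\tilde\tau_v(A)+\epsilon)$.*

*(c) If $g_{xb}$ and $g_{xy}$ are within angle $2\gamma$ of $v$, and $v^{\mathrm T}p_b\le v^{\mathrm T}p_y$, then $\tilde\ell_{xb}\le(1+O(\gamma))\tilde\ell_{xy}$.*

*Proof.* (a) At any other agent $a\in A$, the pair $z_A,z_A'$ subtends an angle of at least $\pi/3$ in $p$, and hence at least $\pi/4$ in $q$. Thus $\tilde\ell_{az_A}\le\sqrt2\,\tilde\ell_{z_Az_A'}$.

(b) A pair in $A$ of length at least $r_A/2$ has $\|P_vg_{ij}\|\le2\tau_v(A)$, and so $\|P_v\tilde g_{ij}\|\le2\tau_v(A)+6\epsilon$. Any two agents of $A$ are linked, through $z_A$ or $z_A'$ or both, by at most three such pairs. This gives the first bound. The second follows by exchanging $p$ and $q$.

(c) We have $v^{\mathrm T}(q_y-q_b)\ge-6\epsilon\tilde\ell_{by}$. Therefore
$$\tilde\ell_{xy}\ge v^{\mathrm T}(q_y-q_x)\ge(1-O(\gamma))\tilde\ell_{xb}-6\epsilon(\tilde\ell_{xb}+\tilde\ell_{xy}),$$
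which gives the claim. ∎

### A. Analysis of Compact Clusters

We first consider a cluster that remains small in $q$ compared with its distance to $y$.

**Lemma 6.** *Under Assumption 1, let $|A|\ge2$, let $x\in A$, and let $y$ be far from $A$ in both $p$ and $q$. Then*
$$\theta_{xy}\le M_A(y)+E+O(\gamma\epsilon),$$
*where one may take:*

*(a) $E=0$, if $r_A\chi_A(y)\le\epsilon/\gamma$;*

*(b) $E=O(\epsilon\chi_A(y)/m_A)$, if $m_A>0$;*

*(c) $E=2\epsilon$, if some agent $b$ is far from $A$ in $p$, is adjacent to $x$ and to every hub of $A$, and satisfies $\chi_A(b)\ge(1-2\gamma)\chi_A(y)$.*

*Proof.* Drop the subscript $A$, and put $\tilde N(j)\triangleq\tilde\ell_{zj}+\tilde r$.

*Step 1: reduction to one scalar.* We find $t\ge0$ such that the function
$$\psi(j)\triangleq\frac{t\,h(j)}{N(j)\tilde N(j)}\tag{2}$$
satisfies
$$\psi(j)=O(\epsilon)\quad\text{for all }j,\tag{3}$$
$$\psi(b)\le(2+\gamma)\epsilon+O\big(\epsilon\tilde r/\tilde N(b)\big)\quad\text{for }b\text{ as in (c)},\tag{4}$$
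$$\theta_{xy}\le M(y)+\psi(y)+O(\gamma\epsilon).\tag{5}$$

Let $F_{ij}\triangleq(q_j-q_i)\wedge(p_j-p_i)$. Then $F_{jj}=0$, and for $i\in A\setminus\{j\}$,
$$\|F_{ij}\|=\ell_{ij}\tilde\ell_{ij}\sin\theta_{ij}\le N(j)\tilde N(j)\theta_{ij}.$$
Take $\alpha$ from Lemma 2(a), and define
$$\Phi(j)\triangleq F_{xj}-\sum_a\alpha_aF_{aj},\qquad w\triangleq q_x-\sum_a\alpha_aq_a .$$
Since $\sum\alpha_a=1$ and $\sum\alpha_ap_a=p_x$, all terms containing $q_j$ cancel in the expansion of $\Phi(j)$. Hence
$$\Phi(j)=\Phi(z)-w\wedge(p_j-p_z).\tag{6}$$
Both $\Phi(z)$ and $\Phi(z')$ have norm $O(\epsilon r\tilde r)$. Taking $j=z'$ gives $\|P_ew\|=O(\epsilon\tilde r)$. With $t\triangleq|e^{\mathrm T}w|$, equation (6) yields
$$\frac{\|\Phi(j)\|}{N(j)\tilde N(j)}=\psi(j)+O\big(\epsilon\tilde r/\tilde N(j)\big).$$
The left side is at most $6(2+\gamma)\epsilon$ for every $j$, and at most $(2+\gamma)\epsilon$ for $j=b$. This proves (3) and (4). To obtain (5), write $F_{xy}=\Phi(y)+\sum\alpha_aF_{ay}$, and use $N(y)\tilde N(y)=(1+O(\gamma^3))\ell_{xy}\tilde\ell_{xy}$ and $\theta_{xy}=\sin\theta_{xy}+O(\epsilon^3)$.

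*Step 2: proof of (a) when $\tau_e(A)\ge\epsilon/\gamma^2$.* Some $j\in A$ has $h(j)\ge\epsilon r/(2\gamma^2)$. Since $N(j)\tilde N(j)\le4r\tilde r$, equation (3) gives $t=O(\gamma^2\tilde r)$.

Let $s\triangleq h(y)/\ell_{zy}$ be the sine of the angle at $z$ in the target triangle $zz'y$. The sine at $y$ is $O(r\chi(y))=O(\epsilon/\gamma)$. In $q$, both sines change by at most $12\epsilon$. The law of sines in $q$ and Lemma 5(a) therefore give $\tilde rs=O(\epsilon/\gamma)\tilde N(y)$. Thus $\psi(y)\le ts/\tilde N(y)=O(\gamma\epsilon)$, and (5) applies.

*Step 3: proof of (a) when $\tau\triangleq\tau_e(A)<\epsilon/\gamma^2$.* Let $a^-$ and $a^+$ be the first and last hubs of the slab containing $x$. For $a=a^\pm$,
$$\|(p_a-p_x)\wedge(p_y-p_x)\|\le\gamma^2r\,(h(y)+\tau r)+\tau r\ell_{xy}.$$
Dividing by $\ell_{xy}\ell_{ay}$ shows that the acute angle between $g_{ay}$ and $g_{xy}$ is $O(\gamma\epsilon)$. Circular cones of acute half-angle are convex. Hence, for every $\bar q$ on the segment $[q_{a^-},q_{a^+}]$,
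$$\angle(q_y-\bar q,\,g_{xy})\le M(y)+O(\gamma\epsilon).$$

Both $e^{\mathrm T}(q_{a^+}-q_x)$ and $e^{\mathrm T}(q_x-q_{a^-})$ are at least $-6\epsilon\tilde r$. We can therefore choose $\bar q$ with $|e^{\mathrm T}(\bar q-q_x)|\le6\epsilon\tilde r$. By Lemma 5(b), $\|P_e(\bar q-q_x)\|=O(\epsilon\tilde r/\gamma^2)$. Thus $\|\bar q-q_x\|=O(\gamma\epsilon\,\tilde\ell_{xy})$, which proves (a).

*Step 4: proof of (b) and (c).* By (a), we may suppose $r\chi(y)>\epsilon/\gamma$. Consider any $j$ with $r\chi(j)\ge\epsilon/(2\gamma)$. The target triangle $zz'j$ has area $rh(j)/2$ and sides at most $N(j)$, so each of its sines is at least $r\chi(j)$. Passing to $q$ multiplies each sine by $1+O(\gamma)$. With $\mu\triangleq\tilde\ell_{zz'}/r$, the law of sines gives
$$\tilde\ell_{zj}=(1+O(\gamma))\mu\ell_{zj}.$$
Also, $\tilde r\le3\mu r$. Hence $\tilde N(j)=O(\mu N(j))$, and so $t\chi(j)/\mu=O(\psi(j))$. If in addition $j$ is far from $A$ in $p$, then
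$$\psi(j)=(1+O(\gamma))\,t\chi(j)/\mu,\qquad \tilde r/\tilde N(j)=O(\gamma^3).\tag{7}$$

Choosing $j$ to maximize $\chi$ and using (3) gives $tm_A/\mu=O(\epsilon)$. Then (7) at $y$ and (5) prove (b). For (c), equation (7) holds at both $y$ and $b$, so (4) gives
$$\psi(y)\le(1+O(\gamma))\psi(b)\le2\epsilon+O(\gamma\epsilon).\qquad∎$$

The viewer edges are arranged so that the cost in (c) is paid only once, however many clusters lie between $x$ and $A$.

**Lemma 7.** *Under Assumption 1, if $x\in A$ and $y$ is far from $A$ in both $p$ and $q$, then*
$$\theta_{xy}\le M_A(y)+2\epsilon+O(\gamma\epsilon).\tag{8}$$

*Proof.* The claim is trivial for a singleton, and follows from Lemma 6(a) if $\chi_A(y)=0$. Otherwise choose $k$ with $\lambda_k\le\chi_A(y)<\lambda_{k+1}$. There is a $k$-root $A^*\supseteq A$; let $b$ be its viewer. On the path from $A^*$ down to $\{x\}$, let $D$ be the first cluster that is a singleton or has $m_D>\lambda_k/\gamma$. The root $A^*$ serves every cluster on this path down to and including $D$.

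If $D\supseteq A$, then Lemma 3 gives $\chi_A(y)\le2\gamma m_D=O(\gamma m_A)$. Lemma 6(b) proves the claim.

Suppose $D\subsetneq A$. Then $m_A\le\lambda_k/\gamma$, and $b$ is adjacent to all hubs of $A$ and of $D$. Since $b$ is far from $A^*$, it is far from $A$, and Lemma 3 gives
$$\chi_A(b)\ge\lambda_k-O(\gamma^3m_A)\ge(1-2\gamma)\chi_A(y).$$
Applying Lemma 6(c) in $A$ to each hub of $D$ yields
$$M_D(y)\le M_A(y)+2\epsilon+O(\gamma\epsilon).$$
If $D=\{x\}$, this is (8). Otherwise, Lemma 3 gives
$$\chi_D(y)\le\chi_A(y)+O(\gamma^3m_D)=O(\gamma m_D).$$
The agent $y$ is far from $D$ in both configurations, so Lemma 6(b) in $D$ gives $\theta_{xy}\le M_D(y)+O(\gamma\epsilon)$. ∎

### B. Analysis of Stretched Clusters

A cluster that is small in $p$ need not be small in $q$. To handle this case, we show that a beacon behaves as if it were adjacent to every agent of its cluster.

**Lemma 8.** *Under Assumption 1, let $A$ be $v$-aligned with $v$-beacon $c$. Then every $x\in A$ satisfies*
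$$\angle(g_{xc},v)\le3\gamma\epsilon,\qquad\angle(q_c-q_x,v)\le\epsilon+O(\gamma\epsilon).$$

*Proof.* We begin with a parallax estimate. Let $B$ be $v$-aligned and $a,a'\in B$. Suppose $\ell_{z_By}\ge r_B/\gamma^6$ and $\angle(g_{ay},v)\le2\gamma\epsilon$. Then $\|(p_{a'}-p_a)\wedge g_{ay}\|\le r_B(\epsilon/\gamma^4+2\gamma\epsilon)$. Dividing by $\ell_{a'y}$ gives
$$\angle(g_{ay},g_{a'y})=O(\gamma^2\epsilon)\le\gamma\epsilon.\tag{9}$$

Let $D\subseteq A$ be the smallest $v$-aligned cluster containing $x$. Let $A_i$ and $c_i$ be its switches and beacons, as in Section III-B. Then $c=c_k$ for some $k$. By (9), $\angle(g_{xc_i},v)\le3\gamma\epsilon$ for all $i$, which proves the first claim.

*Edges between beacons.* Put $\xi_i\triangleq v^{\mathrm T}(p_{c_i}-p_x)>0$, and let $y_i\in S_v(A_i)$ be an agent that made $A_i$ a switch. Whenever $c_{i+1}$ exists,
$$\xi_i\le v^{\mathrm T}(p_{y_i}-p_x)<\xi_{i+1}.$$
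By the minimality of $c_{i+1}$, we have $y_i\notin S'_v(A_{i+1})$. By (9), this is possible only if $y_i$ fails the distance condition defining $S'_v(A_{i+1})$. Hence $\xi_i\le2r_{A_{i+1}}/\gamma^6$. If $c_{i+2}$ exists, then
$$\xi_{i+2}>v^{\mathrm T}(p_{y_{i+1}}-p_x)\ge r_{A_{i+1}}/(2\gamma^7)\ge2\xi_i.$$
Thus $p_{c_{i+2}}-p_{c_i}$ has a component of at least $\xi_{i+2}/2$ along $v$, and a component $O(\gamma\epsilon\,\xi_{i+2})$ orthogonal to $v$. The pair $(c_i,c_{i+2})$ is an edge, contributed by the cluster $A_i$. Therefore
$$\angle(q_{c_{i+2}}-q_{c_i},v)\le\epsilon+O(\gamma\epsilon).\tag{10}$$

*The first step from $x$.* Let $b=c_1$ if $k$ is odd and $b=c_2$ if $k$ is even. Let $D_0$ be the child of $D$ containing $x$. All its hubs are adjacent to $b$. We claim that
$$\theta_{xb}\le\epsilon+O(\gamma\epsilon).\tag{11}$$
This is clear if $D_0=\{x\}$. Otherwise $\tau_v(D_0)>\epsilon/\gamma^4$, so Lemma 5(b) gives $\epsilon=O(\gamma^4\tilde\tau_v(D_0))$. For every $a\in D_0$, the vector $q_b-q_a$ is within angle $7\epsilon$ of $v$. Hence
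$$\tilde\tau_v(D_0)\,\tilde r_{D_0}=O(\epsilon)\max_{a\in D_0}\tilde\ell_{ab}.$$
Combining the two estimates gives $\tilde r_{D_0}=O(\gamma^4)\max_a\tilde\ell_{ab}$, so $b$ is far from $D_0$ in $q$. It is also far in $p$, because it belongs to $S'_v(A_i)$ for a cluster $A_i\supseteq D_0$.

Finally, $r_{D_0}\chi_{D_0}(b)$ is at most the sine of the angle that $z_{D_0},z'_{D_0}$ subtend at $b$. By (9), this is at most $\gamma\epsilon$. Lemma 6(a) now proves (11).

By (10) and (11), all steps of the chain $x,b,\dots,c_{k-2},c_k$ lie, in $q$, in a cone of half-angle $\epsilon+O(\gamma\epsilon)$ about $v$. By convexity, so does their sum $q_c-q_x$. ∎

We can now drop the requirement that $y$ be far in $q$.

**Lemma 9.** *Under Assumption 1, inequality (8) holds whenever $x\in A$, $y\notin A$, and $r_A\le\gamma^7\ell_{ay}$ for all $a\in A$.*

*Proof.* By Lemma 7, we may suppose that $y$ is not far from $A$ in $q$. Then $|A|\ge2$, and $\tilde\ell_{ay}\le2\tilde r_A/\gamma^3$ for all $a\in A$.

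We first show that $A$ points at $y$. Let $v_0\triangleq g_{z_Ay}$ and $\tau\triangleq\tau_{v_0}(A)$. Each $a\in A$ has $\|P_{v_0}g_{ay}\|\le\gamma^7\tau$, and hence $\|P_{v_0}\tilde g_{ay}\|\le\gamma^7\tau+6\epsilon$. It follows that
$$\tilde\tau_{v_0}(A)=O(\gamma^4\tau+\epsilon/\gamma^3).$$
By Lemma 5(b), $\tau$ satisfies a bound of the same form, so $\tau=O(\epsilon/\gamma^3)$. Choose $v\in U$ within angle $\gamma\epsilon$ of $v_0$. Then $A$ is $v$-aligned and $y\in S_v(A)$. In particular, $A$ has a $v$-beacon $c$, and (9) shows that $\angle(g_{ay},v)\le2\gamma\epsilon$ for all $a\in A$.

Choose the sign of $e=\pm e_A$ so that $\angle(e,v)\le\arcsin\gamma$. Let $f\in\{z_A,z_A'\}$ be the hub maximizing $e^{\mathrm T}p_a$ over $A$. Apply Lemma 5(c) from $x$ and from $f$ with direction $v$, using (1), and from $y$ with direction $-e$. This gives
$$\max(\tilde\ell_{xc},\,\tilde\ell_{fc},\,\tilde\ell_{fy})\le(1+O(\gamma))\tilde\ell_{xy}.$$
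Now write
$$q_y-q_x=(q_y-q_f)+(q_c-q_x)-(q_c-q_f)$$
and apply $P_v$. The first term is controlled by $\theta_{fy}\le M_A(y)$, and the other two by Lemma 8. Therefore
$$\|P_v\tilde g_{xy}\|\le M_A(y)+2\epsilon+O(\gamma\epsilon).$$
Since $\sin\theta_{xy}\le\|P_v\tilde g_{xy}\|+2\gamma\epsilon$ and $\theta_{xy}\le6\epsilon$, inequality (8) follows. ∎

### C. Global Certification

**Theorem 1** (Linear-Size Bearing Spanners). *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $0<\eta<1$, and $0<\epsilon\le c\eta^5$. Every configuration of $n$ distinct points in $\mathbb R^d$ has an $(\epsilon,5+\eta)$-bearing spanner with at most $C(d,\eta)\,n$ edges.*

*Proof.* First suppose that Assumption 1 holds. Given $x\ne y$, take a listed pair with $x\in A$ and $y\in B$. Apply Lemma 9 to $A$ and $y$, and then to $B$ and each hub of $A$. Because of the pair edges,
$$\theta_{xy}\le\max_{a\in\mathcal H(A),\,b\in\mathcal H(B)}\theta_{ab}+4\epsilon+O(\gamma\epsilon)\le(5+K\gamma)\epsilon,\tag{12}$$
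where $K$ is absolute.

It remains to remove the a priori bound. Take $\gamma$ to be a small absolute multiple of $\eta$, so that $(5+K\gamma)(1+\gamma)\le5+\eta$. Construct the graph for the tolerance $\epsilon'\triangleq(1+\gamma)\epsilon$, which is at most $\gamma^5$ if $c$ is small. Lemma 4 gives the edge count.

Let $\mathcal Q$ be the set of configurations whose errors on all edges are less than $\epsilon'$. It is open and convex, and it contains $p$. Let $\mathcal Q_0$ be its subset with distinct points. We obtain $\mathcal Q_0$ by deleting finitely many subspaces of codimension $d\ge2$, so it is connected and dense in $\mathcal Q$.

The function $\max_{i\ne j}\theta_{ij}$ is continuous on $\mathcal Q_0$ and vanishes at $p$. By (12), it takes no value in the nonempty interval $((5+K\gamma)\epsilon',6\epsilon']$. It is therefore at most $(5+\eta)\epsilon$ throughout $\mathcal Q_0$.

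By density, the map $q\mapsto q_j-q_i$ sends $\mathcal Q$ into the closed cone of half-angle $(5+\eta)\epsilon$ about $g_{ij}$. This map is open, so the image avoids the apex. Hence $\mathcal Q=\mathcal Q_0$. Every configuration with edge errors at most $\epsilon$ lies in $\mathcal Q$, which completes the proof. ∎

We make three remarks on Theorem 1.

(a) The theorem gives a local test for the sign condition of the leaderless controller in [1]. Suppose $p$ is not collinear. Adding a nondegenerate triangle, and two nonparallel edges from each other agent to that triangle, makes the spanner infinitesimally bearing rigid at a cost of at most $2n-3$ edges. By [1, Theorem 3], the controller started at $q$ reaches the desired bearings, rather than their opposites, if the centered target has positive inner product with $q$. This inner product equals
$$\frac1n\sum_{i<j}(p_j-p_i)^{\mathrm T}(q_j-q_i).$$
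If all inter-neighbor errors are at most $\epsilon$, then every term is positive.

(b) There are finitely many graphs on $\mathcal V$, so for a given $p$ one graph from the theorem works for a sequence $\epsilon_k\to0$. Applying the theorem to $q=p+\epsilon_ku$, with $u$ suitably scaled, shows that every velocity $\dot p=u$ satisfies
$$\max_{i\ne j}\|\dot g_{ij}\|\le(5+\eta)\max_{(i,j)\in\mathcal E}\|\dot g_{ij}\|.$$
For bearing rigidity matrices, this replaces the factor $O(\sqrt n)$ of general row selection [7], [8] by a constant.

(c) The decomposition in Lemma 1 can be chosen with $\sum\min(|A|,|B|)\le C(d,\gamma)\,n\log n$ [14]. Suppose every agent on the smaller side of each listed pair is also joined to the hubs of the other side. Then one application of Lemma 9 suffices in (12), and the factor becomes $3+\eta$. The lower bound in the next section therefore has the correct order for $3<\kappa<5$.

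## V. An Extremal Example

We now show that the number five cannot be lowered, even for a regular polygon. Two agents can slide along the circumcircle while the arc between them is tilted. Only an edge at one of these agents, of length comparable to their distance, can detect the deformation.

**Theorem 2** (Sharpness of the Factor Five). *For every $\kappa<5$ there are $c_\kappa>0$ and $n_\kappa$ with the following property. If $n\ge n_\kappa$ and $0<\epsilon\le c_\kappa/n$, then every $(\epsilon,\kappa)$-bearing spanner of a regular $n$-gon in $\mathbb R^d$, $d\ge2$, has at least $c_\kappa n\log n$ edges.*

*Proof.* Identify the plane of the polygon with $\mathbb C$, and write $p_j=\exp(\mathrm i\phi_j)$ with $\phi_j=2\pi j/n$. The *span* of a pair is the length of the shorter arc between its agents. Let $\zeta>0$ be small in terms of $\kappa$, and suppose $n\epsilon\le\zeta$.

We claim that if a pair $x,y$ has span $s\le\zeta$, then $x$ or $y$ is incident to an edge with span in $[\zeta s,s/\zeta]$. Suppose not. In particular, $(x,y)$ is not an edge. Let $J$ be the arc between $x$ and $y$ with a piece of length $\zeta s$ removed from each end. Let $f$ be the continuous $2\pi$-periodic function with $f(0)=0$ and
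$$f'=2\cdot\mathbf 1_J-|J|/\pi .$$
Set $t_x=t_y=3/2$, and $t_j=-1/2$ for all other agents. Define
$$u_j\triangleq\big(-f(\phi_j)+2\mathrm i\,t_j\big)p_j,\qquad\omega_{jk}\triangleq\frac{u_k-u_j}{p_k-p_j}.$$

If $\phi_k-\phi_j\equiv\Delta\in(0,\pi]$ modulo $2\pi$, then $p_k/(p_k-p_j)=\frac12-\frac{\mathrm i}2\cot\frac\Delta2$. It follows that $\operatorname{Re}\omega_{jk}=O(n)$ and
$$\operatorname{Im}\omega_{jk}=t_j+t_k+\Big(\frac\Delta2\cot\frac\Delta2\Big)\frac{f(\phi_k)-f(\phi_j)}{\Delta}.$$
The factor in parentheses lies in $[0,1]$. The last fraction is the mean of $f'$ over the arc, and lies in $[-\zeta,2]$. There are three cases.

- An edge avoiding $x$ and $y$ has $t_j+t_k=-1$, so $|\operatorname{Im}\omega_{jk}|\le1+\zeta$.
- An edge at $x$ or $y$ has $t_j+t_k=1$. Its arc either misses $J$ or is longer than $s/\zeta$, so the mean of $f'$ is at most $2\zeta$. Thus $|\operatorname{Im}\omega_{jk}|\le1+2\zeta$.
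- The pair $x,y$ has $\operatorname{Im}\omega_{xy}\ge5-O(\zeta)$.

For $q=p+\epsilon'u$ with $0<\epsilon'\le\epsilon$, the condition $n\epsilon\le\zeta$ gives
$$\theta_{jk}=|\arg(1+\epsilon'\omega_{jk})|=(1+O(\zeta))\,\epsilon'|\operatorname{Im}\omega_{jk}|.$$
A suitable $\epsilon'=(1-O(\zeta))\epsilon$ therefore makes every edge error at most $\epsilon$, while $\theta_{xy}\ge(5-O(\zeta))\epsilon>\kappa\epsilon$. This contradiction proves the claim.

Fix an integer $L>\zeta^{-2}$, and consider the spans $s_k=2\pi L^k/n$, $k\ge0$, that are at most $\zeta$. For large $n$ there are at least $\log n/(2\log L)$ of them, and the intervals $[\zeta s_k,s_k/\zeta]$ are disjoint. Apply the claim to all pairs $(x,x+L^k)$ modulo $n$. At least $n/2$ agents are incident to an edge with span in the $k$th interval, so there are at least $n/4$ such edges. Summing over $k$ completes the proof. ∎

## VI. Conclusions

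We determined the threshold for certifying all bearings of a formation with a linear number of edges, uniformly over targets and small tolerances. In every fixed dimension, any amplification above five is achievable, and no amplification below five is. The value five itself remains undecided. The proposed graph is designed for a known target and a given tolerance, its degrees and edge lengths are unrestricted, and the constant $C(d,\eta)$ has not been optimized. Whether a single linear-size graph can serve all tolerances below a target-independent constant is left open.

## References

[1] S. Zhao and D. Zelazo, "Bearing-based distributed control and estimation of multi-agent systems," arXiv:1503.08473, 2015.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[3] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

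[4] S. Zhao, Z. Sun, D. Zelazo, M.-H. Trinh, and H.-S. Ahn, "Laman graphs are generically bearing rigid in arbitrary dimensions," arXiv:1703.04035, 2017.

[5] J. F. Presenza et al., "Subframework-based bearing rigidity maintenance control in multirobot networks," arXiv:2504.17103, 2025.

[6] A. Lew, E. Nevo, Y. Peled, and O. E. Raz, "Rigidity expander graphs," *Combinatorica*, vol. 45, 2025.

[7] E. Hazan and Z. Karnin, "Volumetric spanners: an efficient exploration basis for learning," *J. Machine Learning Research*, vol. 17, 2016.

[8] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," arXiv:2310.00175, 2023.

[9] G. Narasimhan and M. Smid, *Geometric Spanner Networks*. Cambridge University Press, 2007.

[10] N. Bonichon, P. Bose, P. Carmi, I. Kostitsyna, A. Lubiw, and S. Verdonschot, "Gabriel triangulations and angle-monotone graphs: local routing and recognition," in *Proc. Graph Drawing and Network Visualization*, 2016.

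[11] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *J. ACM*, vol. 42, 1995.

[12] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[13] E. D. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Mathematics*, vol. 90, 1980.

[14] P. B. Callahan, *Dealing with Higher Dimensions: The Well-Separated Pair Decomposition and Its Applications*. PhD thesis, Johns Hopkins University, 1995.
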